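# Order Barriers for Real-Time Augmented Lagrangian NMPC

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines how accurately the solution of a Nonlinear Model Predictive Control (NMPC) problem can be tracked with $M$ trust region iterations on an augmented Lagrangian and one first-order dual update per sample, a format proposed by Hours, Shukla and Jones. The iterations use the exact Newton model, Cauchy decrease and a monotone ratio test, and the first subproblem of each sample is solved accurately. Let $h$ bound the state increments. If the first step keeps the active-set of the Cauchy point, a scalar polynomial example forces a primal-dual error of order at least $h^3/M^3$, one sample after an exact warm-start, whatever the penalty and the later steps. Without this restriction, a second example forces $h^5/M^3$. For small $h$ and $M$ above a constant, explicit schemes of the two types attain these orders near any solution satisfying the linear independence and strong second-order conditions, active-set changes included.

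## I. INTRODUCTION

A real-time NMPC controller spends a fixed amount of work on each Nonlinear Program (NLP) and carries the result over to the next sample. Its accuracy is therefore measured against the state increment $h$, which scales with the sampling period. The real-time iteration [1] solves one Quadratic Program (QP) per sample. Under strong regularity [2], one linearised problem per sample gives an error $O(h^2)$ [3], and a predictor-corrector pair gives $O(h^4)$ [4].

Augmented Lagrangian tracking [3,5] has subproblems with bound constraints only. Hours, Shukla and Jones [6] applied it to economic NMPC, with $M$ trust region Newton iterations and one dual update per sample. For polynomial data and strongly regular solutions, they state the estimate
$$\epsilon_{k+1}\le\beta_w\epsilon_k+\beta_s\|x_{k+1}-x_k\| \tag{1}$$
for the primal-dual error. With penalty $\varrho$, their coefficient $\beta_s$ is at best of order $\varrho M^{-\psi}+1/\varrho$. Here $\psi=1/(d_L(3d_L-3)^{n-1}-2)$ for an augmented Lagrangian of degree $d_L$ in $n$ variables. The best choice of $\varrho$ thus guarantees an error of order $hM^{-\psi/2}$.

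In this paper, we find the limit of what this format can achieve when the first subproblem of each sample is solved accurately. The answer depends on one design choice. If the first step keeps the active-set found by gradient projection, as in [6], the optimal worst-case error is of order $h^3/M^3$. If that step may use the whole box, it is of order $h^5/M^3$. The lower bounds hold for every penalty and all later steps that give Cauchy decrease. The upper bounds are local, assume the standard regularity conditions and use a different inner loop from [6]. To our knowledge, no lower bound on the tracking error of such schemes was available.

The mechanism combines two familiar effects. A first-order dual update lags by $h/\varrho$ [7], whereas a large penalty creates a narrow curved valley in which Newton steps are rejected [8]. The heuristic that steps in such a valley scale like $\varrho^{-1/3}$ is not claimed as new. Lower bounds for descent in curved valleys appear in [9], and for general second-order methods in [10]. Both concern a single minimisation. Our matching schemes use the predictor property of initial value embedding [1] and the idea of second-order corrections [11].

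In Section III, the class of schemes is defined and two of its members are constructed. In Section IV, their accuracy is established. Finally, in Section V, two examples show that this accuracy cannot be improved within the class.

## II. NOTATION

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. The projection onto a box $\Omega$ is $\Pi_\Omega$, and $\mathcal A(z)$ is the set of bounds active at $z$. A variable is *free* at $z$ if it lies strictly between its bounds, which may be infinite. For an index set $S$, $v_S$ is a subvector and $A_S$ is the corresponding set of columns.

## III. A CLASS OF REAL-TIME SCHEMES

### A. Problem formulation

Multiple shooting on a fixed grid yields the parametric NLP
$$\underset{z\in\Omega}{\text{minimise}}\ J(z)\quad\text{s.t.}\quad G(z,x)=0, \tag{2}$$
where $z=(s_0,q_0,\dots,q_{N-1},s_N)\in\mathbb R^n$ and $\Omega$ is a box. The first block of $G$ is $s_0-x$. The other blocks are the shooting constraints $s_{i+1}-\phi_i(s_i,q_i)$, which do not involve the state $x$.

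*Assumption 3.1 (Regularity):* The functions $J$ and $G$ are $C^3$, and $\bar w=(\bar z,\bar\mu)$ is a KKT point of (2) at a state $\bar x$. Let $\bar A=\nabla_zG(\bar z,\bar x)$, $\bar\ell=J+\bar\mu^\top G(\cdot,\bar x)$ and $I=\{i:\partial_i\bar\ell(\bar z)\ne0\}$.

1. There is a set $\mathcal B$ of variables free at $\bar z$ such that $\bar A_{\mathcal B}$ is invertible.
2. The matrix $\nabla^2\bar\ell(\bar z)$ is positive definite on $\{v:\bar Av=0,\ v_I=0\}$.

These are the linear independence and strong second-order conditions. Strict complementarity is not required. By Robinson's theorem [2], for $(x,v)$ near $(\bar x,0)$, the NLP with constraint $G(z,x)=v$ has a unique KKT point $w^*(x,v)$ near $\bar w$, and this point is Lipschitz in $(x,v)$. We write $w^*(x)=w^*(x,0)$.

The complement of $\mathcal B$ is denoted by $\mathcal N$. Note that $I\subseteq\mathcal N$, and that invertibility of $\bar A_{\mathcal B}$ places all components of $s_0$ in $\mathcal B$.

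For states $x_k$ and iterates $w_k=(z_k,\mu_k)$, the tracking error is $\epsilon_k=\|w_k-w^*(x_k)\|$.

### B. Algorithm description

When the state $x_{k+1}$ arrives, the objective of the primal loop is
$$F(z)=J(z)+\mu_k^\top G(z,x_{k+1})+\tfrac\varrho2\|G(z,x_{k+1})\|^2 .$$
At a point $z$, let $g=\nabla F(z)$, $H=\nabla^2F(z)$, $\chi=\|\Pi_\Omega(z-g)-z\|$ and
$$m(y)=F(z)+g^\top(y-z)+\tfrac12(y-z)^\top H(y-z).$$
Constants $\kappa\in(0,1/4]$, $\eta\in(0,1)$ and $\xi>0$ are fixed throughout.

**Algorithm 1** Generic tracking scheme

1. *Warm-start:* Set $z\leftarrow z_k$.
2. *Primal loop:* Repeat $M$ times. Choose any candidate $y\in\Omega$ with
$$m(z)-m(y)\ge\kappa\chi\min\Big\{\frac{\chi}{1+\|H\|},\ \|y-z\|_\infty\Big\}, \tag{3}$$
and set $z\leftarrow y$ if and only if
$$F(z)-F(y)\ge\eta\,\big(m(z)-m(y)\big). \tag{4}$$
3. *Dual update:* Set $z_{k+1}=z$ and $\mu_{k+1}=\mu_k+\varrho G(z_{k+1},x_{k+1})$.

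Condition (3) is the usual Cauchy decrease, weakened by putting the step length in place of the radius. It therefore covers every radius update rule.

*Definition 3.1 (Type of a sample):* A sample has *type 2* if its first candidate $y$ satisfies (a) and (b). It has *type 1* if (c) holds as well.

(a) If $g_i=0$, $H_{ii}>0$ and $H_{ij}=0$ for all $j\neq i$, then $y_i=z_i$.

(b) $|\partial_im(y)|\le\xi$ for every variable $i$ that is free at $y$.

(c) $\mathcal A(z_c)\subseteq\mathcal A(y)$ for a point $z_c=\Pi_\Omega(z-\alpha g)$ with $\alpha>0$.

*Remark 3.1:* The method of [6] is an instance of Algorithm 1 for a suitable $\kappa$, because its Cauchy point gives the standard decrease [12] and its refinement does not increase the model. It enforces (c). Its Conjugate Gradient (CG) iterations satisfy (a), provided any preconditioner leaves a decoupled variable decoupled. Condition (b) is an additional hypothesis: the first CG solve of the sample must not be cut short.

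We now construct one scheme of each type $\nu\in\{1,2\}$, with constants $\Delta,\delta\in(0,1]$. A *Newton point* is a global minimiser of $m$ over $\{y\in\Omega:\|y-z\|_\infty\le\Delta\}$. A *correction* is an iteration whose candidate minimises $m$ over $y_{\mathcal B}$, with $y_{\mathcal N}=z_{\mathcal N}$.

**Algorithm 2** Choice of candidates for type $\nu$

1. If $\nu=2$, the first candidate is a Newton point. If $\nu=1$, the same QP is solved subject to (c), with $\alpha=1/(1+\|H\|)$.
2. Perform $j_0=\lceil2\ln\varrho/\ln(1/h)\rceil$ corrections.
3. Repeat the following cycle.
   - Perform four corrections.
   - Compute a Newton point $y$ and $P=m(z)-m(y)$. Stop if $\|y-z\|\le\varrho^{-3}$.
   - Perform one iteration with candidate $z+\tau(y-z)$, where $\tau=\min\{1,\delta(\varrho P)^{-1/3}\}$.

A candidate that violates (3) is replaced by $y=z$. The same null step fills any iterations left after stopping.

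## IV. ACCURACY GUARANTEES

In this section, the states lie in a small neighbourhood $X$ of $\bar x$, $h$ is small and $\varrho\ge h^{-2\nu}$. The constants in $C$ and $O(\cdot)$ depend only on the problem and on $\eta$. The symbol $o(1)$ refers to $h\to0$, uniformly in $\varrho$ and $k$.

### A. Local structure of the subproblem

Let $x=x_{k+1}$ and suppose that $\mu_k-\mu^*(x)=O(h)$. The map $v\mapsto(\mu^*(x,v)-\mu_k)/\varrho$ is a contraction of a ball of radius $O(h/\varrho)$ about the origin. Its fixed point gives $\hat w=(\hat z,\hat\mu)=w^*(x,v)$, with
$$\hat\mu=\mu_k+\varrho G(\hat z,x),\qquad\|G(\hat z,x)\|+\|\hat w-w^*(x)\|\le Ch/\varrho. \tag{5}$$
Set $\ell=J+\hat\mu^\top G(\cdot,x)$, $c(z)=G(z,x)-G(\hat z,x)$ and $\gamma=\nabla\ell(\hat z)$. Up to an additive constant,
$$F=\ell+\tfrac\varrho2\|c\|^2.$$
The KKT conditions give $\gamma_{\mathcal B}=0$, and $\gamma_i(z_i-\hat z_i)\ge0$ for all $i$ and all $z\in\Omega$. Progress is measured by
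$$V(z)=\gamma^\top(z-\hat z)+\|z_{\mathcal N}-\hat z_{\mathcal N}\|^2,$$
which is convex, nonnegative on $\Omega$ and independent of $z_{\mathcal B}$. As $|\gamma_i|$ is bounded away from zero on $I$,
$$\|(z-\hat z)_I\|\le C\gamma^\top(z-\hat z)\qquad(z\in\Omega). \tag{6}$$

At an iterate $z\in\Omega$, write $A=\nabla c(z)$, $d=\|z-\hat z\|$ and $a=\|c(z)\|$. Let $b\le a$ be the norm of the shooting blocks of $c(z)$. In the rest of this subsection and in the next one, we assume $d\le\sqrt h$. Since the first block of $c$ is affine,
$$g=\nabla\ell(z)+\varrho A^\top c,\qquad H=W+\varrho A^\top A,\qquad W=\nabla^2\ell(z)+O(\varrho b).$$
In particular, $\|H\|=(1+o(1))\varrho\|A\|^2$, where $\|A\|\ge1$. Moreover,
$$a\le Cd,\qquad d\le C(\sqrt V+a),\qquad\chi\le\varrho\|A\|a+Cd. \tag{7}$$
The second inequality follows from $A(z-\hat z)=c+O(d^2)$ and invertibility of $A_{\mathcal B}$. The third follows from $\Pi_\Omega(\hat z-\gamma)=\hat z$ and nonexpansiveness of $\Pi_\Omega$.

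Expanding $c(z+p)=c+Ap+O(\|p\|^2)$ bounds the model error:
$$|F(z+p)-m(z+p)|\le C\|p\|^2\big(\|p\|+\varrho b+\varrho\|c+Ap\|+\varrho\|p\|^2\big). \tag{8}$$
Finally, define $p^\circ$ by $p^\circ_{\mathcal N}=0$ and $c+Ap^\circ=0$. Then $\|p^\circ\|\le Ca$ and $\gamma^\top p^\circ=0$, so
$$m(z)-m(z+p^\circ)=\tfrac\varrho2a^2+O(ad+\varrho ba^2). \tag{9}$$

### B. Effect of a single iteration

*Lemma 4.1 (Newton point):* Let $\Delta$ be a sufficiently small constant, suppose $\varrho b\le\sqrt h$, and put $\omega=(d+\varrho b)d$. Define $y'$ by $y'_{\mathcal N}=\hat z_{\mathcal N}$ and $c+A(y'-z)=0$. Then $y'=\hat z+O(d^2)$. For every $y\in\Omega$ with $\|y-z\|_\infty\le\Delta$, the vector $v=y-y'$ satisfies
$$\begin{aligned}m(y)-m(y')&=\gamma^\top v+\tfrac12v^\top Hv+O(\omega\|v\|)\\&\ge\tfrac12\gamma^\top v+\tfrac\sigma2\|v\|^2-C\omega\|v\|,\end{aligned} \tag{10}$$
where $\sigma>0$ is a constant. If $y$ is a Newton point, then
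$$\|y-\hat z\|+\varrho\|c+A(y-z)\|\le C\omega,\qquad V(y)\le C\omega^2. \tag{11}$$

*Proof:* We have $A(y'-\hat z)=-c-A(\hat z-z)=O(d^2)$. Hence $y'=\hat z+O(d^2)$, and $y'$ is feasible for the QP. Also,
$$\nabla m(y')=\nabla\ell(z)+W(y'-z)=\gamma+O(\omega),$$
which gives the equality in (10).

By Assumption 3.1, the form $v^\top\nabla^2\bar\ell(\bar z)v+K_0\|\bar Av\|^2+K_0\|v_I\|^2$ is positive definite for some $K_0$. By continuity, and since $\varrho\ge K_0$,
$$v^\top Hv\ge\sigma\|v\|^2-K_0\|v_I\|^2\qquad(v\in\mathbb R^n). \tag{12}$$
For $v=y-y'$, we have $\gamma^\top v=\gamma^\top(y-\hat z)\ge0$. Inequality (6) gives $K_0\|v_I\|^2\le C(\Delta+d)\gamma^\top v\le\gamma^\top v$, which proves (10).

A Newton point has $m(y)\le m(y')$, so (10) yields $\|v\|\le C\omega$ and $\gamma^\top v\le C\omega^2$. No constraint of the QP is then active on $y_{\mathcal B}$, and therefore
$$0=\nabla_{\mathcal B}m(y)=\varrho A_{\mathcal B}^\top Av+O(\omega).$$
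As $Av=c+A(y-z)$, (11) follows. ∎

*Lemma 4.2 (Correction):* A correction leaves $V$ unchanged and moves $z$ by $O(d)$. The next value of $a$ satisfies
$$a^+\le C\max\{a^2,\ a/\varrho,\ \sqrt V/\varrho\}. \tag{13}$$

*Proof:* We have $H_{\mathcal{BB}}\succeq(\varrho/C)\,\mathrm{Id}$ and $g_{\mathcal B}=O(\varrho a+d)$. The candidate step $p$ is thus well defined, has length $O(a+d/\varrho)$ and stays in $\Omega$. Its optimality condition reads
$$\varrho A_{\mathcal B}^\top(c+Ap)=O\big(d+(1+\varrho a)\|p\|\big).$$
Hence both $\|c+Ap\|$ and $\|c(z+p)\|$ are $O(a^2+d/\varrho)$.

Suppose that $\varrho a\ge\Lambda d$, where $\Lambda$ is a large constant. By (9), the model decrease is at least $\varrho a^2/3$. By (7), $\chi^2/(1+\|H\|)\le4\varrho a^2/3$. Thus (3) holds. The model error (8) is $O(\varrho a^3)$, so the candidate is accepted.

Consequently, either the candidate is accepted or $a^+=a<\Lambda d/\varrho$. In both cases $a^+\le C(a^2+d/\varrho)$, and (7) gives (13). ∎

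*Lemma 4.3 (Damped step):* Suppose that $0<V\le h^{3/2}$ and $\varrho a\le C_0\sqrt V$. With constants that may depend on $C_0$, we have $V/C\le P\le CV$. If $\delta$ is a sufficiently small constant, the damped candidate satisfies (3) and (4), and
$$V^+\le(1-\tau)V+C\tau V^2,\qquad a^+\le\varrho^{-2/3}. \tag{14}$$

*Proof:* Let $y$ be the Newton point and $p=y-z$. By (7), $\omega\le CV$. By (7) and (11), the quantities $d$, $\|p\|$, $\chi$, $\|g-\gamma\|$ and $\varrho\|c+\tau Ap\|$ are all $O(\sqrt V)$.

Applying (10) to the point $z$ gives $P\ge m(z)-m(y')\ge V/C$. By (6) and (11), $\|p_I\|\le CV$, so (12) gives $p^\top Hp\ge-CV^2$. Since $-\gamma^\top p\le V$, it follows that $P=-g^\top p-\frac12p^\top Hp\le CV$. Furthermore,
$$m(z)-m(z+\tau p)=\tau P+\tfrac12\tau(1-\tau)p^\top Hp\ge\tau V/C .$$
This implies (3), because $\chi^2/(1+\|H\|)\le CV/\varrho$ and $\tau\ge\delta\varrho^{-1/3}$.

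The choice of $\tau$ ensures $\varrho\tau^3V\le C\delta^3$. The model error (8) is therefore at most
$$C\tau^2V(\sqrt V+\varrho\tau^2V)\le C\tau V(\sqrt V+\delta^3),$$
and (4) holds for small $\delta$.

The bound on $V^+$ follows from convexity and (11). Lastly,
$$a^+\le C\sqrt V/\varrho+C\tau^2V\le C\varrho^{-2/3}V^{1/3}\le\varrho^{-2/3}.\qquad∎$$

### C. Size of the error sequence

*Theorem 4.1 (Attainable accuracy):* Let Assumption 3.1 hold and let $\nu\in\{1,2\}$. There exist a neighbourhood $X$ of $\bar x$ and constants $\Delta,\delta,h_0,C_*>0$ with the following property. Suppose that $h\le h_0$, that $w_0=w^*(x_0)$, and that $x_k\in X$ and $\|x_{k+1}-x_k\|\le h$ for all $k$. If
$$\varrho\ge h^{-2\nu},\qquad M\ge C_*(\varrho h^{2\nu})^{1/3},$$
then every sample of Algorithm 2 has type $\nu$, and $\epsilon_k\le C_*h/\varrho$ for all $k$.

In particular, for $M\ge C_*$, the penalty $\varrho=(M/C_*)^3h^{-2\nu}$ gives
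$$\sup_k\epsilon_k\le C_*^4\,\frac{h^{2\nu+1}}{M^3}.$$

*Proof:* Assume inductively that $\epsilon_j\le h^{2\nu}$ for $j\le k$, so that (5) is available. We show that $\epsilon_{k+1}\le Ch/\varrho$, which closes the induction for small $h$.

*The warm-start.* The vector $\varrho G(z_k,x_k)$ vanishes for $k=0$ and equals $\mu_k-\mu_{k-1}=O(h)$ otherwise. Together with (5), this shows that at $z=z_k$,
$$d\le Ch,\qquad\varrho b\le Ch,\qquad\|x_{k+1}-x_k\|\le a+Ch/\varrho. \tag{15}$$
Let $z^*=z^*(x_k)$, and let $\gamma^*$ be the gradient of the Lagrangian at $w^*(x_k)$. As $\gamma^{*\top}(z^*-\hat z)\le0$,
$$\gamma^\top(z_k-\hat z)\le C\epsilon_k+(\gamma-\gamma^*)^\top(z^*-\hat z)\le C\epsilon_k+C\|w^*(x_k)-\hat w\|^2.$$
Hence
$$V(z_k)\le C\big(\|x_{k+1}-x_k\|^2+h^{2\nu}\big). \tag{16}$$

*The first iteration.* Let $\alpha=1/(1+\|H\|)$ and $z_c=\Pi_\Omega(z-\alpha g)$. Then $z_c-z=O(h)$, so $z_c$ is feasible for either QP. The projection inequalities give
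$$m(z)-m(z_c)\ge\|z_c-z\|^2/(2\alpha)\ge\alpha\chi^2/2 .$$
The first candidate $y$ therefore satisfies (3). We claim that $y-z=O(h)$ and that, after this iteration,
$$V\le Ch^{2\nu},\qquad a\le Ch. \tag{17}$$

For $\nu=2$, (11) holds with $\omega=O(h^2)$. This gives $y-z=O(h)$, and also (17) if $y$ is accepted. The model error (8) is $O(\varrho h^4)$, so a rejection implies $m(z)-m(y)=O(\varrho h^4)$. Comparison with (9) then yields $a=O(h^2)$, and (17) follows from (15) and (16).

For $\nu=1$, (17) already holds at $z_k$, so it suffices to check it at $y$. The first block row of $A_{\mathcal N}$ vanishes. Thus $g_{\mathcal N}=O(1)$ and $(z_c-z)_{\mathcal N}=O(1/\varrho)=O(h^2)$. Define $y''$ by $y''_{\mathcal N}=(z_c)_{\mathcal N}$ and $c+A(y''-z)=0$. This point is feasible for the restricted QP, with $V(y'')=O(h^2)$ and $A(y''-y')=0$. The equality in (10) gives
$$m(y)\le m(y'')\le m(y')+Ch^2.$$
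The inequality in (10) then gives $V(y)=O(h^2)$ and $y-\hat z=O(h)$. The claim is proved.

The radius $\Delta$ is thus inactive at $y$, so (b) holds. Property (a) holds because $y$ is an exact minimiser over a box that allows $y_i=z_i$ whenever $g_i=0$. The sample has type $\nu$.

*The cycles.* In what follows, $V$ never increases, $a$ stays $O(h)$ and each step has length $O(d)$. By (7), the standing condition $d\le\sqrt h$ is preserved.

By (13), each correction either multiplies $a$ by at most $\sqrt h$ or leaves it below $C/\varrho$. After $j_0$ corrections, $a\le\varrho^{-2/3}$. From this bound, four corrections give
$$a\le C(\sqrt V/\varrho+\varrho^{-4}),\qquad d\le C(\sqrt V+\varrho^{-4}). \tag{18}$$
By (11), the Newton point then satisfies $d/2\le\|y-z\|\le2d$. If the stopping test fails, (18) implies $\sqrt V\ge\varrho^{-3}/C$. Hence $\varrho a\le C_0\sqrt V$, with $C_0$ independent of $\delta$. Lemma 4.3 applies and restores $a\le\varrho^{-2/3}$ for the next cycle.

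Put $\theta=\varrho h^{2\nu}\ge1$. In a cycle with $\tau<1$, we have $V^+\le(1-\tau/2)V$, so $(\varrho V)^{1/3}$ decreases by at least $\delta/C$. By (17), there are $O(\theta^{1/3})$ such cycles. In a cycle with $\tau=1$, we have $V\le C/\varrho$ and $V^+\le CV^2$. After three of these, $V\le C\varrho^{-8}$, and (18) triggers the stopping test. As $j_0=O(1+\ln\theta)$, the total number of iterations is $O(\theta^{1/3})$.

On stopping, $d\le2\varrho^{-3}$ and $\mu_{k+1}-\hat\mu=\varrho c(z_{k+1})=O(\varrho^{-2})$. By (5), $\epsilon_{k+1}\le Ch/\varrho$. ∎

## V. WORST-CASE EXAMPLES

Consider the scalar system $\dot x=1+u^2$, with one shooting interval of length one. In the variables $s=s_0$, $q=q_0$ and $s'=s_1-1$, example $\nu\in\{1,2\}$ is
$$\text{minimise}\ \ J=\tfrac12(q-s^\nu)^2+\tfrac12s^2\quad\text{s.t.}\quad s-x=0,\quad s'-s-q^2=0. \tag{19}$$
Example 1 has the single bound $q\ge0$. Example 2 has no bounds.

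The objective comes from a polynomial stage-cost. In $J$, replace $q$ by $u$ and each power $s^j$ by $f^jB_j(x/f)$, where $f=1+u^2$ and $B_j$ is the Bernoulli polynomial. Since $\int_0^1B_j(y+t)\,dt=y^j$, integrating this cost along $x(t)=s+tf$ returns $J$.

For $x\ge0$, the solution is $z^*(x)=(x,x^\nu,x+x^{2\nu})$, with $\mu^*(x)=(-x,0)$. Assumption 3.1 holds with $\mathcal B=\{s,s'\}$, since the Hessian form equals $v_q^2$ on the null space of the constraints. At $x_0=0$ we have $w^*(0)=0$. Applying the optimal input for a sampling period $h$ leads to $x_1=h$.

*Theorem 5.1 (Order barriers):* There is a constant $K\ge1$, depending only on $\kappa,\eta,\xi$, with the following property. Let $\nu\in\{1,2\}$, $h\in(0,1]$, $M\ge1$ and $\varrho>0$. On example $\nu$, run any sample of Algorithm 1 of type $\nu$, from $w_0=w^*(0)$ with $x_1=h$. Then

1. $\epsilon_1\ge h/(1+\varrho)$;
2. if $\varrho\ge KM^3h^{-2\nu}$, the error in the input $q$ is at least $h^\nu/2$.

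Consequently, for every penalty,
$$\epsilon_1\ge\frac{h^{2\nu+1}}{2KM^3}. \tag{20}$$

*Proof:* The first component of the new multiplier is $\varrho(s-h)$. Hence $|s-h|\le\epsilon_1$ and $|\varrho(s-h)+h|\le\epsilon_1$, which proves the first claim.

For the second claim, put $e=h^\nu$ and assume $\varrho e^2\ge KM^3$. Below, $C$ depends only on $\kappa,\eta,\xi$. With $\zeta=s'-s-q^2$ and $\hat s=\varrho h/(1+\varrho)$, the function $F$ differs by a constant from
$$E=\tfrac12(q-s^\nu)^2+\tfrac{1+\varrho}2(s-\hat s)^2+\tfrac\varrho2\zeta^2 .$$

*The first iteration.* At the origin, $g=(-\varrho h,0,0)$. For $\nu=1$, the bound on $q$ is active at every Cauchy point. For $\nu=2$, the variable $q$ is decoupled in $H$, and $H_{qq}=1$. By (c) or (a) respectively, the first candidate $y$ has $q=0$. On this plane,
$$m=\tfrac{3-\nu}2s^2+\tfrac\varrho2(s-h)^2+\tfrac\varrho2\zeta^2 .$$
The inequality $m(y)\le m(0)=\varrho h^2/2$ gives $0\le s\le2h$. Condition (b), applied to $s'$ and $s$, then gives
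$$\varrho|\zeta|\le\xi,\qquad\varrho|s-h|\le2\xi+4 .$$
As $1/\varrho\le e^2$, both $m(y)$ and $F(y)$ lie in $[0,Ch^2]$. Since $\varrho\ge K$, the candidate is accepted if $K$ is large. The same bounds give $E(y)\le Ce^2$.

All later iterates therefore satisfy $E\le Ce^2$. In particular, they are bounded, $|s-\hat s|\le Ce/\sqrt\varrho$ and $\|H\|\le C\varrho$.

*The later iterations.* Consider an accepted step $p$ from $z$ to $z^+$. Put $D=E(z)-E(z^+)\ge0$ and $\lambda=\zeta^+-\zeta$. The second-order Taylor polynomial of $\zeta^2/2$ at $z$ takes the value
$$\tfrac12(\zeta^++p_q^2)^2-\zeta p_q^2$$
at $z^+$. The Taylor remainder of $J$ vanishes for $\nu=1$. For $\nu=2$, it equals $-p_qp_s^2+2sp_s^3+p_s^4/2$, which is $O(e^2/\varrho)$. Hence
$$m(z^+)-F(z^+)=\varrho\lambda p_q^2+\tfrac\varrho2p_q^4+O(e^2/\varrho).$$
The left side is at most $D$, because $m(z^+)\le F(z)$. Using $|\lambda|p_q^2\le\lambda^2+p_q^4/4$, we obtain
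$$\varrho p_q^4\le4D+4\varrho\lambda^2+Ce^2/\varrho. \tag{21}$$

It remains to control $\lambda$. The variable $s'$ has no bounds, so $\chi\ge\varrho|\zeta|$. Also $|\lambda|\le C\|p\|_\infty$. Conditions (3) and (4) thus give
$$\varrho|\zeta|\min\{|\zeta|,|\lambda|\}\le CD .$$
Now $2((\zeta^+)^2-\zeta^2)=2\lambda^2+4\zeta\lambda$ and $4|\zeta\lambda|\le\lambda^2+4|\zeta|\min\{|\zeta|,|\lambda|\}$. Therefore
$$\varrho\lambda^2\le2\varrho\big((\zeta^+)^2-\zeta^2\big)+CD. \tag{22}$$

*Summation.* Insert (22) into (21) and sum over the accepted steps after the first. The terms in $D$ and in $\zeta^2$ telescope, and each total is at most $Ce^2$. Since $M\le\varrho$, we get $\varrho\sum p_q^4\le Ce^2$. By Hölder's inequality, the final input satisfies
$$|q|\le M^{3/4}\Big(\sum p_q^4\Big)^{1/4}\le\Big(\frac{CM^3e^2}{\varrho}\Big)^{1/4}\le\Big(\frac CK\Big)^{1/4}e .$$
For $K\ge16C$, this is at most $e/2$, whereas $q^*(h)=e$. This proves the second claim.

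Inequality (20) follows from the first claim if $\varrho<KM^3h^{-2\nu}$, and from the second otherwise. ∎

In words, the first Newton step removes the large residual of $s_0=x$ and leaves the input wrong by $h^\nu$. Later steps must then pay for the curvature of the shooting constraint out of an objective gap of order $h^{2\nu}$. Raising the penalty can help up to the order $M^3h^{-2\nu}$. Beyond a constant multiple of that value, the error is at least $h^\nu/2$.

*Corollary 5.1 (Limit of the contraction estimate):* Suppose that a scheme of type 1 satisfies (1) on example 1, for exact warm-starts and state increments up to $h\le1$. Then $\beta_s\ge h^2/(2KM^3)$. If $\varrho\ge KM^3/h^2$, then $\beta_s\ge1/2$.

*Proof:* Apply Theorem 5.1, with $\epsilon_0=0$. ∎

*Remark 5.1:* On both examples, the first subproblem of [6] reduces to a strictly convex QP in $(s,s')$, and every point that lowers the model is $O(h)$. For a fixed initial radius, a fixed proximal coefficient and small $h$, CG meets neither a boundary nor negative curvature, and the proximal term changes the gradient by $O(h)$. Two CG iterations, or a residual tolerance $\xi/2$, thus ensure (b). Both barriers then apply to that method.

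*Remark 5.2:* Some hypothesis on the first candidate is necessary. In (19), the minimiser of $F$ has $F=O(h^2)$ and $m=O(h^2+\varrho h^4)$, while $F(0)=\varrho h^2/2$. For small $h$ and large $\varrho$, conditions (3) and (4) alone would allow the first iteration to jump to it.

## VI. CONCLUSIONS

The optimal local worst-case accuracy of trust region augmented Lagrangian tracking, with one dual update and an accurate first solve per sample, has been determined up to constants. It is $h^3/M^3$ when the first step keeps the active-set of the Cauchy point, and $h^5/M^3$ when it need not. Neither exponent depends on the dimension or the degree of the problem.

The results count iterations in exact arithmetic. The lower bounds concern the worst sample, and do not cover repeated dual updates, primal-dual Hessians or nonmonotone acceptance tests. Whether the CG loop of [6] itself attains order three on every problem satisfying Assumption 3.1 is left open.
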